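# Rényi equivocation of secure list decoding and a sharp reverse Fano inequality for the binary symmetric channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi determined the rate region of secure list decoding with deterministic encoders under Shannon equivocation, and gave an inner bound under Rényi equivocation of order $\alpha>1$. We determine the Rényi region of the binary symmetric channel for deterministic encoders and every $\alpha\in(1,\infty]$. It is strictly larger than his inner bound. The converse rests on a new inequality for this channel: among all inputs with a given Shannon equivocation rate, Hamming spheres asymptotically maximize the Rényi equivocation. For finite $\alpha$ and almost every non-redundant finite channel with positive entries, we also determine the largest equivocation rate at all sufficiently small list rates. The formula obtained there fails for the binary-input Gaussian channel, for which we construct better codes.

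## I. Introduction

Secure list decoding was introduced by Hayashi [1] as a relaxation of bit-string commitment [2]. Alice sends a message through a noisy channel, and Bob outputs a list that contains it. Bob must remain uncertain about the message, and Alice must be unable to name a second element of his list. A code is described by its message rate $R_1$, list rate $R_2$, and equivocation rate $R_3$.

For deterministic encoders, the paper [1] found the region of these rates when equivocation is measured by the conditional entropy. It also considered Arimoto's conditional entropy $H_\alpha$ [3] with $\alpha>1$, which controls the concealing parameter in its conversion to commitment, and obtained an inner bound $\mathcal C_\alpha$. Two problems remain.

**(P1)** No outer bound depending on $\alpha$ was given, so it was not known how far $\mathcal C_\alpha$ can be enlarged.

**(P2)** A short list restricts the Shannon equivocation, while security is measured by the Rényi equivocation. A converse must compare the two for an arbitrary code. The reverse Fano inequality [4] and its Rényi versions [5], [6] do not use the channel. As an upper bound on the rate, they give only $H_\alpha\le H$.

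First, we solve both problems for the binary symmetric channel (BSC). We bound $H_\alpha(X^n|Y^n)$ sharply in terms of $H(X^n|Y^n)$, and attain the resulting region by superposition coding [7].

Second, we treat non-redundant finite channels with positive entries, for finite $\alpha$. Under a generic uniqueness condition, a single-letter formula gives the largest $R_3$ at every sufficiently small $R_2$.

Third, we show that the uniqueness condition cannot be removed. The formula also fails for the additive white Gaussian noise (AWGN) channel with binary phase-shift keying (BPSK).

The closest earlier inequalities are Mrs. Gerber's lemma [8], its Rényi analogues [9], and Yu's strong Brascamp–Lieb inequalities [10]. For the BSC, bounding $R_3$ by $R_1$ alone is a reverse hypercontractivity problem of the type solved in [10]. These results constrain an entropy of the input, such as the size of the code. Our constraint is the equivocation at the same output, which can be small even for a large code.

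The rest of the paper is arranged as follows. Section II reviews secure list decoding, and Section III introduces information quantities. Section IV states the results. Sections V and VI prove the converse and direct parts.

## II. Review of existing results for secure list decoding

### A. Problem setting

Logarithms are natural. A channel $W=\{W_x\}$ has a finite input alphabet $\mathcal X$ with $|\mathcal X|\ge2$ and densities $w_x$ on an output space $\mathcal Y$. We always assume that it is *non-redundant*, i.e., no $W_x$ is a convex combination of the others. This is Condition (W2) of [1]. We put $c:=\alpha/(\alpha-1)$ and
$$H_\alpha(M|Y):=-c\log\int\Big(\sum_m p_{MY}(m,y)^\alpha\Big)^{1/\alpha}dy .$$
For $\alpha=\infty$ we take the limit, so that $e^{-H_\infty(M|Y)}$ is the best probability of guessing $M$ from $Y$. The quantity $H_\alpha$ is non-increasing in $\alpha$ and is at most $H(M|Y)$.

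A code consists of a deterministic encoder $\phi:\{1,\dots,\mathsf M\}\to\mathcal X^n$ and a decoder that outputs at most $\mathsf L\le\mathsf M$ messages. The message $M$ is uniform. Let $\pi(m|x^n)$ be the probability that $m$ is listed when $x^n$ is sent. The security parameters are:

- $\epsilon_A:=\max_m[1-\pi(m|\phi(m))]$, the decoding error;
- $\delta_C:=\max_{m'\ne m}\pi(m'|\phi(m))$, the binding parameter for honest Alice;
- $\delta_D$, the maximum over $x^n$ of the second largest value of $\pi(\cdot|x^n)$, the binding parameter for dishonest Alice.

A non-negative triple is *strongly achievable* if a sequence of codes has $\epsilon_A,\delta_D\to0$ and
$$\tfrac1n\log\mathsf M\to R_1,\qquad \tfrac1n\log\mathsf L\to R_2,\qquad \liminf\tfrac1nH_\alpha(M|Y^n)\ge R_3 .$$
*Weak* achievability uses $\delta_C$ in place of $\delta_D$, and follows from strong achievability. We prove converses in the weak sense and direct parts in the strong sense. Thus $\mathcal R_\alpha$ may denote the closure of either set of achievable triples. We also define
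$$C_\alpha(R):=\sup\{R_3:(R_1,R_2,R_3)\in\mathcal R_\alpha,\ R_2\le R\}.$$

### B. Known results

**Proposition 1** ([1, Corollary 1]). *For $1<\alpha<\infty$, $\mathcal R_\alpha$ contains the set $\mathcal C_\alpha$ of positive triples that satisfy*
$$0<R_1-R_2<I(X;Y|U),\quad R_1<H(X|U),\quad R_3<R_1-I_\alpha(X;Y|U)$$
*for some $P_{UX}$, where $I_\alpha(X;Y|U)$ is Sibson's information averaged over $U$.*

**Proposition 2** ([1, Lemma 4]). *There are functions $\xi_x$ on $\mathcal Y$ and constants $\zeta_1,\zeta_2\in(0,\infty)$ such that $\xi_x$ has mean $0$ under $W_x$, mean at most $-\zeta_1$ under $W_{x'}$ for $x'\ne x$, and variance at most $\zeta_2$ under every input.*

## III. Information quantities

For an input distribution $P$ and a channel $V$, let $PV$ be the output distribution and $I(P,V)$ the mutual information. We write $I(P):=I(P,W)$. The Rényi divergence $D_\alpha(W_x\|Q)$ is also used for unnormalized $Q$. The Augustin information [11], [12] is
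$$A_\alpha(P):=\inf_Q\sum_xP(x)D_\alpha(W_x\|Q),\tag{1}$$
where $Q$ runs over distributions. It satisfies $I(P)\le A_\alpha(P)\le H(P)$. It is continuous in $P$ for the channels in Theorems 2–5, being concave and upper semicontinuous on the simplex. We define
$$K(P):=H(P)-I(P),\qquad G_\alpha(P):=H(P)-A_\alpha(P),$$
$$\Phi(P,V):=H(P)-I(P,V)+c\sum_xP(x)D(V_x\|W_x),$$
$$\Gamma_\alpha(R):=\sup_{P_{UX}}\big\{\mathbb E\,G_\alpha(P_{X|U}):\ \mathbb E\,K(P_{X|U})\le R\big\}.$$

The next lemma collects standard facts (cf. [1], [12], [13]). It is proved in the Appendix.

**Lemma 1.**

(i) *For distributions $P,P'$ on a finite product set, $H_\alpha(X|Y)_P\le H(X|Y)_{P'}+cD(P'\|P)$.*

(ii) *For $\alpha<\infty$, we have $\Phi(P,V)\ge G_\alpha(P)$. If $\Phi(P,V)<\infty$ and $V_x\propto W_x^\alpha Q^{1-\alpha}$ with $Q=PV$, then equality holds and $Q$ attains (1).*

(iii) *For every code and every distribution $Q$ on $\mathcal Y^n$,*
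$$H_\alpha(M|Y^n)\ge\log\mathsf M-\max_mD_\alpha(W_{\phi(m)}\|Q).$$

For the BSC with crossover probability $p\in(0,1/2)$ and $q\in[0,1/2]$, let $k(q)$ and $g_\alpha(q)$ be the values of $K$ and $G_\alpha$ at $(1-q,q)$. With the binary entropy $h$, the binary Rényi divergence $d_\alpha$, and $p*q:=p+q-2pq$, they are
$$k(q)=h(q)+h(p)-h(p*q),$$
$$g_\alpha(q)=h(q)-\min_s\big[(1-q)d_\alpha(p\|s)+q\,d_\alpha(1-p\|s)\big].$$
The function $k$ increases strictly from $0$ to $h(p)$. For $\alpha=\infty$ the minimizer is $s=\max(p,q)$, so
$$g_\infty(q)=\begin{cases}h(q)-q\log\frac{1-p}{p}&(q\le p),\\ -\log(1-p)&(q\ge p).\end{cases}$$

## IV. Results for secure list decoding with Rényi equivocation

### A. Statements of results

We begin with an inner bound for general output spaces.

**Theorem 1.** *Let $1<\alpha\le\infty$, let $P_{UX}$ be a distribution on a finite set, let $Q_u$ and $Q$ be distributions on $\mathcal Y$, and let $\theta\in[0,1]$. Suppose that $R_1,R_2,R_3,S\ge0$ satisfy*
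$$S\le\min\{R_1,H(X|U)\},\qquad R_2\le R_1\le H(X),$$
$$R_2\ge\max\{S-I(X;Y|U),\ R_1-I(X;Y)\},$$
$$R_3\le S+\theta(R_1-S)-\mathbb E\,D_\alpha\big(W_X\big\|Q_U^{1-\theta}Q^\theta\big).\tag{2}$$
*Then $(R_1,R_2,R_3)\in\mathcal R_\alpha$.*

The choice $\theta=0$, $S=R_1$ recovers Proposition 1, since Augustin's information does not exceed Sibson's for $\alpha>1$. Taking also $S=H(X|U)$ gives
$$C_\alpha(R)\ge\Gamma_\alpha(R).\tag{3}$$

Our main converse is the following inequality.

**Theorem 2.** *Let $Y^n$ be the output of the BSC with $0<p<1/2$ for an arbitrarily distributed input $X^n$. For $1<\alpha\le\infty$ and $q\in[0,1/2]$,*
$$H(X^n|Y^n)\le nk(q)\quad\Longrightarrow\quad H_\alpha(X^n|Y^n)\le ng_\alpha(q).$$
*The uniform distribution on the words of weight $\lfloor qn\rfloor$ satisfies the hypothesis and attains the conclusion within $O(\log n)$.*

In particular, under this hypothesis, maximum a posteriori decoding succeeds with probability at least $e^{-ng_\infty(q)}$. The classical reverse Fano inequality gives the exponent $k(q)$.

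**Theorem 3.** *For the BSC with $0<p<1/2$ and $1<\alpha\le\infty$, $\mathcal R_\alpha$ is the set of triples that satisfy, for some $q\in[0,1/2]$,*
$$h(q)\le R_1\le\log2,\qquad 0\le R_1-R_2\le\log2-h(p),$$
$$k(q)\le R_2,\qquad 0\le R_3\le g_\alpha(q).$$

To compare this with Proposition 1, consider the face $R_1-R_2=\log2-h(p)$. On this face, the closure of $\mathcal C_\alpha$ forces a uniform input. Hence it requires $R_3\le R_2-[h(p)-h_\alpha(p)]$, where $h_\alpha$ is the binary Rényi entropy. Theorem 3 gives $R_3>0$ for every $R_2\in(0,h(p)]$, with $R_3/R_2\to1$ as $R_2\to0$.

For example, take $p=0.1$ and $R_2=0.18$ bits on this face. The closure of $\mathcal C_2$ contains no such point. The choice $q=0.05$ gives $R_3\ge0.127$ bits for every order.

For other channels, define
$$\Delta_x:=\min_{x'\ne x}\big[D_\alpha(W_{x'}\|W_x)-D(W_{x'}\|W_x)\big].$$

**Theorem 4.** *Let $1<\alpha<\infty$, let $\mathcal Y$ be finite, and let $W$ be non-redundant with positive entries. Suppose that $\Delta_x$ has a unique minimizer $x_0$. Then there is $R_0>0$ such that $C_\alpha(R)=\Gamma_\alpha(R)$ for $0\le R\le R_0$.*

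For fixed $\alpha$, uniqueness fails only on a null set of channels. Indeed, a tie $\Delta_x=\Delta_{x''}$ equates two analytic functions of $W$. They are not identical, because only the first diverges when one entry of $W_x$ tends to zero.

Finally, let $\mathcal X=\{0,1\}$, and suppose that an involution of $\mathcal Y$ exchanges $W_0$ and $W_1$. Assume that the densities are positive and that $L:=\log(w_1/w_0)$ has all exponential moments under $W_0$. Put
$$\chi:=\log\frac{1+e^L}2,\qquad \Lambda(s):=\frac{\mathbb E_{W_0}[e^{sL}\chi]}{\mathbb E_{W_0}[e^{sL}]}.$$

**Theorem 5.** *For such a channel and $1<\alpha<\infty$, suppose that*
$$\Lambda(\alpha)-\Lambda(0)>\alpha\,[\Lambda(1)-\Lambda(0)].\tag{4}$$
*Then $C_\alpha(R)>\Gamma_\alpha(R)$ along a sequence $R\downarrow0$.*

The AWGN channel with BPSK satisfies (4) for every noise power and every finite $\alpha>1$. There, tilting by $e^{sL}$ shifts the Gaussian variable $L$ linearly in $s$, so $\Lambda$ is strictly convex.

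A finite example is $W_0=(a,1-a-a',a')$ with $W_1$ its reversal, where $0<a<1/\alpha$ and $a'>0$ is small. As $a'\to0$, we have $\Lambda(0)=O(1)$, $\Lambda(1)\sim a\log(1/a')$, and $\Lambda(\alpha)\sim\log(1/a')$. Thus the uniqueness condition of Theorem 4 cannot be removed.

### B. Outline of proof of converse theorems

Lemma 1(i) lets us replace the channel by a test channel at a cost in divergence. We choose the test channel letter by letter, according to the current posterior of the input. The best such choice yields outputs whose law is hard to compare with that of $Y^n$. We therefore require the conditional output law to be a *linear* function of the posterior. The posteriors then have exactly the same law as under a memoryless channel. What remains is to choose the linear function so that the requirement costs nothing at the optimum.

## V. Proof of converse theorems

### A. Preparation

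Sequential couplings go back to Marton [14] and are used in [10]. Conditioning on the past of one sequence and the future of another is standard [15]. The additional point in the next lemma is the identity of laws (7).

**Lemma 2.** *Let $\mathcal Y$ be finite, and let $W$ be a degraded version of a channel $\tilde W$ from $\mathcal X$ to $\mathcal Y$. Let $\mu\ge0$. Suppose that for each $P$ there is a channel $V[P]$ with*
$$PV[P]=P\tilde W,\qquad \Phi(P,V[P])\le\mu K(P)+\kappa.\tag{5}$$
*Then every input $X^n$ satisfies $H_\alpha(X^n|Y^n)\le\mu H(X^n|Y^n)+n\kappa$.*

*Proof.* **Step 1: Change of measure.** We generate $\tilde Y_1,\dots,\tilde Y_n$ in order. Put $T_i:=(\tilde Y^{i-1},X_{i+1}^n)$, and let $P_i$ be the conditional law of $X_i$ given $T_i$. Given $(X^n,\tilde Y^{i-1})$, draw $\tilde Y_i$ from $V[P_i](\cdot|X_i)$. The chain rules give
$$D(P_{X^n\tilde Y^n}\|P_{X^nY^n})=\sum_i\mathbb E\,D(V[P_i]_{X_i}\|W_{X_i}),$$
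$$H(X^n|\tilde Y^n)=\sum_iH(X_i|X_{i+1}^n,\tilde Y^n)\le\sum_iH(X_i|T_i,\tilde Y_i).$$
Lemma 1(i) and (5) now yield
$$H_\alpha(X^n|Y^n)\le\sum_i\mathbb E\,\Phi(P_i,V[P_i])\le\mu\sum_i\mathbb E\,K(P_i)+n\kappa.\tag{6}$$

**Step 2: Law of the posteriors.** Let $Z^n$ be the output of the memoryless channel $\tilde W$ with input $X^n$. We claim that
$$(\tilde Y^{i-1},X_i^n)\ \text{and}\ (Z^{i-1},X_i^n)\ \text{have the same law.}\tag{7}$$
This is clear for $i=1$. Assume it for $i$, and put $S_i:=(Z^{i-1},X_{i+1}^n)$. Then $(T_i,X_i)$ and $(S_i,X_i)$ have the same law.

Fix a value of $T_i$, with posterior $P$. The conditional law of $\tilde Y_i$ is $PV[P]$. Given the same value of $S_i$, the conditional law of $Z_i$ is $P\tilde W$. These agree by (5). Hence $(T_i,\tilde Y_i)$ and $(S_i,Z_i)$ have the same law, which is (7) for $i+1$.

**Step 3: Comparison with $Y^n$.** Generate $Y^n$ by degrading each letter of $Z^n$. By (7),
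$$\mathbb E\,K(P_i)=H(X_i|Z^{i-1},Y_i,X_{i+1}^n)\le H(X_i|Y^i,X_{i+1}^n)=H(X_i|Y^n,X_{i+1}^n).$$
The last terms sum to $H(X^n|Y^n)$. Substitution into (6) proves the lemma. ∎

We also record two facts about weakly secure codes. Once $\epsilon_A+\delta_C<1$, the encoder is injective, so we may identify $M$ with $X^n=\phi(M)$. Moreover, Fano's inequality for lists gives
$$H(X^n|Y^n)\le\log2+\epsilon_A\log\mathsf M+\log\mathsf L=nR_2+o(n).\tag{8}$$

### B. Proof of Theorem 2

**Step 1: Preparation.** The bound $D_\alpha(W_x\|Q)\ge D_\infty(W_x\|Q)+\frac{\log p}{\alpha-1}$ shows that $g_\alpha\to g_\infty$. Since $H_\infty\le H_\alpha$, we may assume $\alpha<\infty$ in proving the inequality. The case $q=0$ follows from $H_\alpha\le H$.

Identify both alphabets with $\{\pm1\}$. Let $P_b$ have mean $b$, and put $\sigma(b):=H(P_b)$, so that $\sigma'(b)=-\operatorname{artanh}b$. Write $\rho:=1-2p=\tanh\lambda$ and $J:=\alpha\lambda$. Then $W(y|x)=e^{\lambda xy}/(2\cosh\lambda)$. Our test channels are
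$$V^t(y|x):=\frac{e^{(Jx-t)y}}{2\cosh(Jx-t)}.$$
The mean of $P_bV^t$ is
$$\beta(b,t)=\tfrac{1+b}2\tanh(J-t)-\tfrac{1-b}2\tanh(J+t)=\frac{b\sinh2J-\sinh2t}{\cosh2J+\cosh2t}.$$
Since $V^0$ is a BSC, its equivocation is largest at the uniform input. With Lemma 1(ii), this gives
$$\Phi(P_b,V^0)\le\Phi(P_0,V^0)=g_\alpha(1/2).\tag{9}$$
Lemma 2 with $\tilde W=V[P]=V^0$ and $\mu=0$ settles the case $q=1/2$. From now on, $b_*:=1-2q\in(0,1)$.

**Step 2: Choice of $\tilde W$.** Put $\eta_0:=\operatorname{artanh}(\rho b_*)$. Convexity gives $\eta_0\le b_*\lambda$. The function $\psi(u):=\tanh(\lambda+(\alpha-1)u)-\rho$ is increasing and concave for $u\ge0$, and $\psi(0)=0$. Therefore
$$\begin{aligned}\beta(b_*,(\alpha-1)\eta_0)-\rho b_*&=\tfrac{1+b_*}2\psi(\lambda-\eta_0)-\tfrac{1-b_*}2\psi(\lambda+\eta_0)\\&\ge\tfrac{1+b_*}2\psi((1-b_*)\lambda)-\tfrac{1-b_*}2\psi((1+b_*)\lambda)\ge0 .\end{aligned}$$
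Also, $\beta(b_*,t)\to-1$ as $t\to\infty$. Hence some $\eta_*\ge\eta_0$ satisfies $\beta(b_*,t_*)=\tanh\eta_*$, where $t_*:=(\alpha-1)\eta_*$. This is the equality condition of Lemma 1(ii) with $Q(y)\propto e^{\eta_*y}$. Thus
$$\Phi(P_{b_*},V^{t_*})=g_\alpha(q).\tag{10}$$

Put $r:=(\tanh\eta_*)/b_*\ge\rho$ and
$$N(t):=\sinh2J-r(\cosh2J+\cosh2t).$$
The equation $\beta(b,t)=rb$ is equivalent to $bN(t)=\sinh2t$. It holds at $(b_*,t_*)$, so $N(0)>N(t_*)>0$, and hence $r<\tanh J<1$. Let $\tilde W$ be the BSC with crossover probability $(1-r)/2$. As $r\ge\rho$, the channel $W$ is a degraded version of $\tilde W$.

**Step 3: Choice of the test channels.** Consider the interval of $t\ge0$ on which $N(t)>0$. There $N$ is decreasing and concave, so $1/N$ is increasing and convex. Hence $\sinh(2t)/N(t)$ is convex and increases from $0$ to $\infty$. Its inverse $t(b)$ is increasing and concave, with $t(0)=0$ and $t(b_*)=t_*$.

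We set $V[P_{\pm b}]:=V^{\pm t(b)}$ for $b\in[0,1]$. Then the first condition in (5) holds. By symmetry, it remains to study $f(b):=\Phi(P_b,V^{t(b)})$ for $b\in[0,1]$.

Under the joint law $P_b\times V^{t(b)}$,
$$f(b)=\sigma(b)-\sigma(rb)+(c-1)\mathbb E\log V^{t(b)}-c\,\mathbb E\log W.$$
The terms containing $\mathbb E[XY]$ cancel, because $(c-1)J=c\lambda$. Thus
$$f(b)=\sigma(b)-\sigma(rb)+c\log(2\cosh\lambda)-\frac{\Omega(b,t(b))}{\alpha-1},$$
$$\Omega(b,t):=rbt+\tfrac{1+b}2\log(2\cosh(J-t))+\tfrac{1-b}2\log(2\cosh(J+t)).$$
The derivative $\partial_t\Omega=rb-\beta(b,t)$ vanishes at $t(b)$. Define
$$\ell_r(b):=\operatorname{artanh}b-r\operatorname{artanh}(rb)=\sum_{j\ge1}\frac{1-r^{2j}}{2j-1}b^{2j-1},$$
$$\omega(t):=\tfrac12\log\frac{\cosh(J+t)}{\cosh(J-t)}-rt.$$
For $0<b<1$ we obtain
$$-f'(b)=\ell_r(b)-\frac{\omega(t(b))}{\alpha-1},\qquad-\frac{d}{db}K(P_b)=\ell_\rho(b)>0.\tag{11}$$

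**Step 4: The ratio $-f'/\ell_\rho$ is non-decreasing.** The ratio of the $j$-th coefficients of $\ell_r$ and $\ell_\rho$ is
$$u_j=\frac{1-r^2}{1-\rho^2}\cdot\frac{\sum_{l=0}^{j-1}r^{2l}}{\sum_{l=0}^{j-1}\rho^{2l}}.$$
It is non-decreasing in $j$, since $(r/\rho)^{2l}$ is non-decreasing in $l$. The ratio $\ell_r/\ell_\rho$ is the mean of $u_j$ under weights proportional to the terms of $\ell_\rho(b)$. Its derivative in $\log b$ is the covariance of $u_j$ and $2j-1$, which is non-negative. So $\ell_r/\ell_\rho$ is non-decreasing.

Next,
$$\omega'(t)=\frac{N(t)}{\cosh2J+\cosh2t}$$
is positive and decreasing on the interval of Step 3. Hence $\omega(t(b))$ is concave, non-negative, and zero at $b=0$. It follows that $\omega(t(b))/b$ is non-increasing. Since $\ell_\rho(b)/b$ is positive and increasing, $\omega(t(b))/\ell_\rho(b)$ is non-increasing. Together with (11), these two facts prove the claim.

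**Step 5: Completion.** Put $\mu:=-f'(b_*)/\ell_\rho(b_*)$. By Step 4, $f(b)-\mu K(P_b)$ is non-decreasing before $b_*$ and non-increasing after it. With (10),
$$f(b)-\mu K(P_b)\le g_\alpha(q)-\mu k(q)\qquad(0\le b\le1).\tag{12}$$
Lemma 1(ii) and (9) give $f(0)\ge g_\alpha(q)$, and $K(P_0)>k(q)$. So (12) at $b=0$ forces $\mu\ge0$. Lemma 2 now gives
$$H_\alpha(X^n|Y^n)\le ng_\alpha(q)+\mu\big[H(X^n|Y^n)-nk(q)\big]\le ng_\alpha(q).$$

For the uniform distribution on the sphere, $H(X^n|Y^n)\le\sum_iH(X_i|Y_i)\le nk(q)$. Apply Lemma 1(iii) with the $n$-fold product of a minimizer in (1). For every $\alpha\in(1,\infty]$, it gives $H_\alpha(X^n|Y^n)\ge ng_\alpha(q)-O(\log n)$. ∎

### C. Proof of Theorem 3

For a weakly secure sequence of codes, define $q_n,q_n'\in[0,1/2]$ by $H(X^n|Y^n)=nk(q_n)$ and $H(X^n)=nh(q_n')$. Mrs. Gerber's lemma [8] states that $H(Y^n)\ge nh(p*q_n')$, which gives $q_n\le q_n'$.

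Let $q$ be a limit point of $q_n$. Then $h(q)\le R_1\le\log2$. Equation (8) gives $k(q)\le R_2$, and Theorem 2 gives $R_3\le g_\alpha(q)$. Finally, (8) and $I(X^n;Y^n)\le n(\log2-h(p))$ bound $R_1-R_2$. The stated set is closed, so the converse follows.

For the direct part, apply Theorem 1 with $U$ uniform, $X$ obtained from $U$ by a BSC with crossover probability $q$, $S=h(q)$, and $\theta=0$. Take $Q_u$ to attain (1) for $P_{X|U=u}$. ∎

### D. Proof of Theorem 4

Put $d=d(P):=1-\max_xP(x)$ and $\Delta:=\Delta_{x_0}$. The rows of $W$ are distinct and positive, so $\Delta>0$. Implied constants depend only on $W$ and $\alpha$.

**Step 1: Expansion at the vertices.** For positive $Q$, let
$$a(P,Q):=\max_{V:\,PV=Q}[H(P)-\Phi(P,V)]\le A_\alpha(P).$$
We have the dual formula
$$a(P,Q)=H(Q)+\frac1{\alpha-1}\min_\varphi\Big[\sum_xP(x)\log\sum_yW(y|x)^\alpha e^{\varphi(y)}-\sum_yQ(y)\varphi(y)\Big].$$
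Indeed, Gibbs' inequality gives "$\le$". Modulo constants, the bracket is coercive in $\varphi$ and has a positive definite Hessian. At its minimizer, the channel $V_x\propto W_x^\alpha e^\varphi$ satisfies $PV=Q$ and attains equality. It is the only optimal channel on the support of $P$. By the implicit function theorem, $a$ is smooth, including at boundary points $P$.

At the vertex $\delta_x$ we have $a(\delta_x,Q)=-cD(Q\|W_x)$. So the $Q$-gradient of $a$ vanishes at $(\delta_x,W_x)$, where the minimizer is $e^\varphi=W_x^{1-\alpha}$. This has two consequences. First, $B(P):=a(P,PW)-I(P)$ satisfies, near $\delta_x$,
$$B(P)=\sum_{x'\ne x}P(x')\big[D_\alpha(W_{x'}\|W_x)-D(W_{x'}\|W_x)\big]+O(d^2).\tag{13}$$
Second, for small $\tau$ and $\tilde W=W+O(\tau)$,
$$a(P,P\tilde W)=a(P,PW)+O(\tau d+\tau^2).\tag{14}$$

The choice $V=W$ shows that $B\ge0$. Equality requires $W_x\propto W_x^\alpha e^\varphi$ for all $x$ in the support of $P$. These rows then coincide, so $P$ is a vertex. By (13) and compactness, $B(P)\ge\gamma d$ for some $\gamma>0$.

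**Step 2: Location of the maximizer.** Let $\mu=1-\epsilon$ with $\epsilon\downarrow0$. Let $P_*$ maximize
$$F:=G_\alpha-\mu K=\epsilon H+\mu I-A_\alpha,$$
and put $\kappa:=F(P_*)$. We have $F\le\epsilon H-B$ and $H(P)\le d\log(e|\mathcal X|/d)$. For $d\ge\epsilon^2$ and small $\epsilon$, it follows that
$$\epsilon H-B\le-\gamma d/2.\tag{15}$$
For $P(x)>1-\epsilon^2$, (13) and maximization over $d$ give
$$\epsilon H-B\le d\Big[\epsilon\log\frac{e|\mathcal X|}d-\Delta_x+o(1)\Big]\le e^{-(\Delta_x-o(1))/\epsilon}.\tag{16}$$

Now let $x_1$ attain $\Delta_{x_0}$, and take $P=(1-d)\delta_{x_0}+d\delta_{x_1}$ with $d=e^{-(\Delta+\sqrt\epsilon)/\epsilon}$. Using $Q=W_{x_0}$ in (1), we find $F(P)\ge d(\sqrt\epsilon-O(\epsilon))$. Comparison with (15) and (16) shows that
$$\kappa=e^{-(\Delta+o(1))/\epsilon},\qquad\tau:=1-P_*(x_0)\le e^{-(\Delta-o(1))/\epsilon}.\tag{17}$$
The bound on $\tau$ holds because the bracket in (16) is positive at $P_*$.

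**Step 3: Choice of $\tilde W$.** The infimum (1) for $P_*$ is attained at a positive $Q_*$. The stationarity condition is the equality condition of Lemma 1(ii), namely
$$Q_*^\alpha=\sum_xP_*(x)W_x^\alpha e^{-(\alpha-1)D_\alpha(W_x\|Q_*)}.$$
Hence $a(P_*,Q_*)=A_\alpha(P_*)$. Also $Q_*^\alpha\le W_{x_0}^\alpha+\tau$, so normalization gives $Q_*=P_*W+O(\tau)$. For a large constant $C$, put
$$\tilde W_x:=Q_*+(1+C\tau)(W_x-P_*W).$$
For small $\epsilon$, this is a channel with $\tilde W=W+O(\tau)$ and $P_*\tilde W=Q_*$. Moreover,
$$W_x=\frac{\tilde W_x}{1+C\tau}+\Big(P_*W-\frac{Q_*}{1+C\tau}\Big).$$
The last vector is non-negative and independent of $x$. So $W$ is a degraded version of $\tilde W$.

**Step 4: Verification of (5).** We must show that
$$\tilde F(P):=\epsilon H(P)+\mu I(P)-a(P,P\tilde W)\le\kappa.$$
For $d\ge\epsilon^2$, this follows from (14) and (15). For $P(x)>1-\epsilon^2$ with $x\ne x_0$, (14), (16), and (17) give
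$$\tilde F(P)\le e^{-(\Delta_x-o(1))/\epsilon}+O(\tau^2)<\kappa.$$

On the remaining set $\{P(x_0)>1-\epsilon^2\}$, use the coordinates $(P(x))_{x\ne x_0}$. The Hessian of $\epsilon H$ is at most $-1/\epsilon$ times the identity, and the other terms have bounded Hessians. So $\tilde F$ is concave on this set, which contains $P_*$.

Define $\underline F(P):=\epsilon H(P)+\mu I(P)-\sum_xP(x)D_\alpha(W_x\|Q_*)$. Then $\underline F\le F\le\tilde F$, and all three equal $\kappa$ at $P_*$. Thus $P_*$ maximizes $\underline F$. It is an interior point, because $H$ has infinite inward slope at the boundary. It also minimizes $\tilde F-\underline F$. Hence it is a stationary point of $\tilde F$, and concavity gives $\tilde F\le\kappa$.

**Step 5: Completion.** Lemma 2 and (8) give $C_\alpha(R)\le\mu R+\kappa(\mu)$ for all $\mu<1$ close to $1$, where
$$\kappa(\mu)=\max_P F(P)=\sup_{R'\ge0}[\Gamma_\alpha(R')-\mu R'].$$
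The same bound holds for $\mu=1$, since $H_\alpha\le H$.

The function $\Gamma_\alpha$ is concave, and $0\le\Gamma_\alpha(R)\le R$. Its slope at $0$ is $1$, because $\kappa(\mu)>0$ for $\mu<1$. For small $R>0$, we may therefore take $\mu$ to be a supporting slope at $R$. This gives $C_\alpha(R)\le\Gamma_\alpha(R)$. For $R=0$, use $\mu=1$. The reverse inequality is (3). ∎

## VI. Proof of direct theorems

### A. Proof of Theorem 1

**Step 1: Random code.** The case $R_1=0$ is trivial. Since $\mathcal R_\alpha$ is closed, we may decrease the rates slightly and assume that $R_1<H(X)$, and that either $S<H(X|U)$ or $S=0$.

Draw $\mathsf J:=\lceil e^{n(R_1-S)}\rceil$ centers independently from $P_U^n$. For each center, draw a cloud of $\lceil e^{nS}\rceil$ codewords independently through $P_{X|U}^n$. Each drawn codeword represents one message. Call a message *typical* if the joint type of its center and codeword is within $n^{-1/4}$ of $P_{UX}$. This has probability tending to one.

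The codeword of a typical message has probability at most $e^{-nH(X)+o(n)}$, and at most $e^{-nH(X|U)+o(n)}$ given its center. For $\delta\le1/2$, a Hamming ball of radius $\delta n$ contains at most $e^{n(h(\delta)+\delta\log|\mathcal X|)}$ words. Fix $\delta>0$ sufficiently small. By the union bound, the probability that another typical message has its codeword within distance $\delta n$ of a given message's codeword tends to zero.

**Step 2: Decoder.** Fix $\eta>0$. A message with center $u^n$ and codeword $x^n$ is a *candidate* for $y^n$ if
$$w_{x^n}(y^n)>e^{n(I(X;Y|U)-\eta)}p^n_{Y|U}(y^n|u^n),\qquad w_{x^n}(y^n)>e^{n(I(X;Y)-\eta)}p_Y^n(y^n),$$
$$\sum_i\xi_{x_i}(y_i)\ge-n\zeta_1\delta/4.\tag{18}$$
Bob lists all candidates if there are at most $\mathsf L:=\lceil e^{n(R_2+2\eta)}\rceil$ of them, and otherwise lists none. We cap $\mathsf L$ at the number of messages.

By the law of large numbers, the sent message is a candidate with probability tending to one. Another message in the same cloud passes the first test with probability at most $e^{-n(I(X;Y|U)-\eta)}$. A message in another cloud passes the second test with probability at most $e^{-n(I(X;Y)-\eta)}$. So the expected number of false candidates is $O(e^{n(R_2+\eta)})$. Markov's inequality shows that the average error tends to zero.

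**Step 3: Expurgation and binding.** By Steps 1 and 2, some codebook has a $1-o(1)$ fraction of messages that are typical, have uniformly vanishing error, and have pairwise distances greater than $\delta n$. Delete all other messages. This does not increase the errors of the remaining ones.

We now use the binding argument of [1]. Any input is within distance $\delta n/2$ of at most one remaining codeword. For every other codeword, the sum in (18) has mean at most $-n\zeta_1\delta/2$ and variance at most $n\zeta_2$. Chebyshev's inequality gives $\delta_D\le16\zeta_2/(n\zeta_1^2\delta^2)$.

**Step 4: Equivocation.** Let $u^n(j)$ be the centers, and put
$$\hat Q:=\frac{1-\theta}{\mathsf J}\sum_jQ_{u^n(j)}+\theta Q^n.$$
For each center $u^n$, the inequality of arithmetic and geometric means gives $\hat Q\ge(Q_{u^n}/\mathsf J)^{1-\theta}(Q^n)^\theta$. Hence every typical message satisfies
$$D_\alpha(W_{x^n}\|\hat Q)\le(1-\theta)\log\mathsf J+n\,\mathbb E\,D_\alpha(W_X\|Q_U^{1-\theta}Q^\theta)+o(n).$$
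Lemma 1(iii) gives the rate in (2). Letting $\eta\to0$ finishes the proof. ∎

### B. Proof of Theorem 5

In this proof, $P_q:=(1-q,q)$ and $\mathbb E_0:=\mathbb E_{W_0}$.

**Step 1: The minimizer in (1).** For $\tau\in[0,1]$, define the distribution $Q^{(\tau)}\propto W_0(1+\tau e^{\alpha L})^{1/\alpha}$. It satisfies the equality condition of Lemma 1(ii) for $P_q$, where
$$q=q(\tau):=\frac{\mathbb E_0[\tau e^{\alpha L}(1+\tau e^{\alpha L})^{1/\alpha-1}]}{\mathbb E_0[(1+\tau e^{\alpha L})^{1/\alpha}]}.$$
This function is continuous and positive on $(0,1]$, with $q(0)=0$ and $q(1)=1/2$. So every $q\in(0,1/2]$ occurs, and $q\to0$ forces $\tau\to0$. Since $Q^{(\tau)}$ cannot equal both $W_0$ and $W_1$, we also have $A_\alpha(P_q)>I(P_q)$ for $q\in(0,1/2]$.

Put $m_\alpha:=\mathbb E_0e^{\alpha L}$. The moment assumption and Taylor's formula give
$$q=\tau m_\alpha+O(\tau^2),\qquad\frac{dQ^{(\tau)}}{dW_0}=1+\frac\tau\alpha(e^{\alpha L}-m_\alpha)+O(\tau^2)\ \text{ in }L^2(W_0).\tag{19}$$

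**Step 2: Points on the curve $\Gamma_\alpha$.** For $0<\mu<1$, let $q\in[0,1/2]$ maximize $G_\alpha(P_q)-\mu K(P_q)$. This function is at least $(1-\mu)h(q)-qD_\alpha(W_1\|W_0)$. Hence its maximum is positive and $q>0$.

Positivity also gives $A_\alpha(P_q)-I(P_q)<(1-\mu)\log2$, so $q\to0$ as $\mu\to1$. By symmetry, $P_q$ is a maximizer over all input distributions. Therefore
$$\Gamma_\alpha(K(P_q))=G_\alpha(P_q).\tag{20}$$

**Step 3: Improvement by positive $\theta$.** Let $U$ be uniform, and let $X$ differ from $U$ with probability $q$, independently of $U$. In Theorem 1, choose
$$S=h(q),\qquad R_1=S+I(U;Y),\qquad R_2=K(P_q).$$
The conditions on these rates hold, since $I(X;Y)=I(U;Y)+I(X;Y|U)$ and $I(U;Y)\le I(U;X)$.

Let $Q_0=Q^{(\tau)}$, let $Q_1$ be its image under the involution, and let $Q=(W_0+W_1)/2$. The right side of (2) equals $G_\alpha(P_q)$ at $\theta=0$. By the equality condition in Step 1, its derivative there is
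$$I(U;Y)-D(Q^{(\tau)}\|Q).\tag{21}$$
The moment assumption justifies this differentiation.

Since $\chi=\log(dQ/dW_0)$, we have
$$I(U;Y)=D(P_qW\|W_0)-\mathbb E_{P_qW}\chi\ge-\Lambda(0)-q[\Lambda(1)-\Lambda(0)].$$
By (19), $D(Q^{(\tau)}\|W_0)=O(q^2)$ and
$$D(Q^{(\tau)}\|Q)=-\Lambda(0)-\frac q\alpha[\Lambda(\alpha)-\Lambda(0)]+O(q^2).$$
Condition (4) now makes (21) positive for small $q$. So a small $\theta>0$ achieves an equivocation rate greater than (20). The list rate $K(P_q)$ is positive and tends to zero as $\mu\to1$. ∎

## VII. Conclusion

For the BSC with deterministic encoders, we have determined exactly how far the Rényi inner bound of [1] can be improved. The converse is a sharp comparison of Shannon and Rényi equivocations, valid for every input distribution and blocklength. For finite orders, the same method gives the largest equivocation rate at small list rates for generic non-redundant finite channels with positive entries.

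We have not determined the full region of a general channel. Theorem 5 shows that the formula $\Gamma_\alpha$ does not suffice for this purpose, even for the AWGN channel with BPSK.

## Appendix: Proof of Lemma 1

(i) Let $N(y)$ be the $\ell_\alpha$ norm of $P(\cdot,y)$, and put $R(x|y):=(P(x,y)/N(y))^\alpha$. Then $\log P=\log N+\frac1\alpha\log R$. Gibbs' inequality, applied to $N$ and to $R$, gives
$$D(P'\|P)\ge-\log\sum_yN(y)-\Big(1-\frac1\alpha\Big)H(X|Y)_{P'}.$$
Multiplication by $c$ proves the claim.

(ii) We may assume that $\Phi(P,V)$ is finite. For $Q$ with finite objective in (1), let $V_x^Q\propto W_x^\alpha Q^{1-\alpha}$. Expanding the logarithms gives
$$\sum_xP(x)D_\alpha(W_x\|Q)=H(P)-\Phi(P,V)+D(PV\|Q)+\frac1{\alpha-1}\sum_xP(x)D(V_x\|V_x^Q).$$
The last two terms are non-negative and vanish under the stated condition.

(iii) Let $D_{\max}$ be the maximum in the statement. Jensen's inequality under $Q$ gives
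$$\int\Big(\sum_m\mathsf M^{-\alpha}w_{\phi(m)}^\alpha\Big)^{1/\alpha}\le\big(\mathsf M^{1-\alpha}e^{(\alpha-1)D_{\max}}\big)^{1/\alpha}.$$
Taking $-c\log$ proves the claim. In (i) and (iii), the case $\alpha=\infty$ follows by taking limits. ∎
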